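# Convergent Memoryless Residual Schemes for Demimetric Mappings Factor through a Hilbert Space in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A known scheme approximates fixed points of a demimetric mapping $T$ of a Banach space $E$ by applying $BB^*J$ to the residual $y-Ty$. Here $J$ is the duality mapping and $B$ is a bounded linear operator from an auxiliary Hilbert space into $E$. We ask whether this Hilbert space can be avoided.

Let $E$ be smooth, strictly convex and reflexive with $\dim E\ge3$. Consider Mann or Halpern type iterations whose correction is a fixed but arbitrary function $\Psi$ of the current residual. Suppose such an iteration converges weakly to a fixed point for every demiclosed $k$-demimetric mapping, continuous or not. We prove that $\Psi(r)$ is then a positive multiple of $BB^*Jr$, where $B$ is an isomorphism of a Hilbert space onto $E$. If the data are restricted to a subspace $L$ with $\dim L\ge 3$, such an iteration exists exactly when $L$ lies in the range of a bounded operator on a Hilbert space. For Mann type iterations on all of $E$, the optimal worst-case overshoot equals the Banach–Mazur distance from $E$ to Hilbert space. An extension to families of mappings is included.

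## 1. Introduction

Let $E$ be a real smooth, strictly convex and reflexive Banach space with duality mapping $J$, and let $F(T)$ denote the fixed point set of a mapping $T$. Fix $k<1$ and put $\kappa=(1-k)/2$.

**Definition 1.1** ([2]) A mapping $T:E\to E$ with $F(T)\ne\emptyset$ is *$k$-demimetric* if
$$\langle y-q,J(y-Ty)\rangle\ge\kappa\|y-Ty\|^2,\qquad y\in E,\ q\in F(T).\tag{1}$$
It is *demiclosed* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $y\in F(T)$.

In Hilbert spaces, Akashi and Takahashi [3] treated such mappings by a Mann type iteration, and Takahashi [4] by a Halpern type iteration. The paper [1] asks whether these results extend to Banach spaces such as $\ell_p$. Its answer is the scheme
$$\begin{cases}z_n=x_n-\tau B^*\sum_i\sigma_iJ(I-T_i)Bx_n,\\ v_n=\sum_j\delta_jK_{r_n}(I-r_nA_j)x_n,\\ x_{n+1}=P_C(\alpha_nf_nx_n+\beta_nv_n+\gamma_n'z_n),\end{cases}\tag{2}$$
whose first line descends from the methods of Byrne [5] and Censor and Segal [6]. The second line handles generalized mixed equilibrium problems, and the $f_n$ are contractions. The mappings $T_i$ act on $E$, but the iterates lie in a Hilbert space $H$, which is linked to $E$ by a bounded linear operator $B:H\to E$. The convergence theorem of [1] requires a common fixed point in $B(H)$.

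Take $C=H$, trivial equilibrium data, a constant mapping $f_n=f$ and a single mapping $T$. With $\gamma_n=\gamma_n'/(1-\alpha_n)$, the points $y_n=Bx_n$ then satisfy
$$y_{n+1}=\alpha_nu+(1-\alpha_n)\big(y_n-\gamma_n\Psi(y_n-Ty_n)\big),\tag{3}$$
where $\Psi=\tau BB^*J$. The classical Mann and Halpern iterations also have the form (3), with $\Psi$ a multiple of the identity. We study (3) for an arbitrary $\Psi$ and for any fixed parameters such that
$$0\le\alpha_n<1,\qquad0<\gamma_n\le1,\qquad\sum_n\gamma_n=\infty,\qquad\alpha_n/\gamma_n\to0.\tag{4}$$
This includes the parameters of [1] and the Mann case $\alpha_n\equiv0$.

**Definition 1.2** Let $L$ be a linear subspace of $E$, not necessarily closed. A *rule on $L$* is any mapping $\Psi:E\to\overline L$ with $\Psi(0)=0$. It is *convergent on $L$* if (3) converges weakly to a point of $F(T)$ for all $u,y_1\in L$ and every demiclosed $k$-demimetric $T$ with $F(T)\cap L\neq\emptyset$.

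A rule need not be continuous, homogeneous or odd. The structure of (2) suggests two questions.

1) Are the Hilbert space $H$ and the expression $BB^*J$ just one way of obtaining a convergent rule, or are they forced?

2) Is the requirement of a fixed point in $B(H)$ needed when $B(H)$ is dense in $E$?

We show that, for $\dim L\ge3$, the space $H$ and the operator $B$ can be reconstructed from any convergent rule, and that the range requirement cannot be dropped. Thus [1, Theorem 3.1] has a converse.

The closest earlier results known to us are characterizations of Hilbert space. James [7] used the additivity of Birkhoff orthogonality, and Stiles [8] used the limits of products of nearest point mappings. Each tests one given operation and reaches an isometric conclusion. Kakutani and Mackey [9] obtained an equivalent inner product from an orthocomplementation of the closed subspaces. We borrow their idea of producing a linear operator by projective geometry. In our setting no correspondence between subspaces is given, and it has to be extracted from the convergence of (3).

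## 2. Preliminaries

The mapping $J:E\to E^*$ is a homogeneous, norm-preserving bijection. We write $(\cdot|\cdot)$ for inner products, and $\operatorname{cone}S$ for the set of finite nonnegative combinations of elements of $S$. Condition (4) is always in force. It implies $\alpha_n\to0$.

**Lemma 2.1** The following facts are known.

1) ([2]) The fixed point set of a demimetric mapping is closed and convex.

2) ([11]) If $s_n\ge0$, $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, $\sum\alpha_n=\infty$ and $\limsup t_n\le0$, then $s_n\to0$.

3) ([12]) Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\lim\|x_n-z\|$ exists for each $z\in\Gamma$ and every weak cluster point of $\{x_n\}$ lies in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.

The next lemma is essentially the fixed point part of [1, Theorem 3.1]. We give the standard argument because (4) allows more parameters.

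**Lemma 2.2** Let $B:H\to E$ be a nonzero bounded linear operator on a Hilbert space, and let $0<\tau<(1-k)/\|B\|^2$. Let $\{T_i\}$ be a finite or countable family of demiclosed $k$-demimetric mappings with $\Gamma=\bigcap_iB^{-1}F(T_i)\ne\emptyset$, and let $\sigma_i>0$ with $\sum\sigma_i=1$. For $w,x_1\in H$ define
$$z_n=x_n-\gamma_n\tau B^*\sum_i\sigma_iJ(I-T_i)Bx_n,\qquad x_{n+1}=\alpha_nw+(1-\alpha_n)z_n.$$
Then $\{x_n\}$ converges weakly to a point of $\Gamma$, and strongly to $P_\Gamma w$ if $\sum\alpha_n=\infty$. If $\alpha_n\equiv0$, then $\|x_n-z\|$ is nonincreasing for every $z\in\Gamma$.

**Proof.** Put $\theta_n^2=\sum_i\sigma_i\|(I-T_i)Bx_n\|^2$, which is finite by (1), and $c=\tau(1-k-\tau\|B\|^2)>0$. For $z\in\Gamma$, inequality (1) gives
$$\|z_n-x_n\|\le\gamma_n\tau\|B\|\theta_n,\qquad\|z_n-z\|^2\le\|x_n-z\|^2-c\gamma_n\theta_n^2.$$
This proves the last assertion and shows that $\{x_n\}$ is bounded. By demiclosedness, $x_{n_j}\rightharpoonup p$ and $\theta_{n_j}\to0$ imply $p\in\Gamma$.

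*Case 1: $\sum\alpha_n=\infty$.* Let $z=P_\Gamma w$. Then $\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_nt_n$, where
$$t_n=2(w-z|x_{n+1}-z)-c(1-\alpha_n)\gamma_n\theta_n^2/\alpha_n,$$
and $t_n=0$ if $\alpha_n=0$. Suppose $t_{n_j}\ge\varepsilon>0$ along a subsequence. By (4), $\theta_{n_j}\to0$, so $x_{n_j+1}-x_{n_j}\to0$. We may assume $x_{n_j}\rightharpoonup p\in\Gamma$. Then $\limsup t_{n_j}\le2(w-z|p-z)\le0$, a contradiction. Hence Lemma 2.1(2) applies.

*Case 2: $\sum\alpha_n<\infty$.* For $z\in\Gamma$ we have
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\alpha_n\|w-z\|^2-c(1-\alpha_n)\gamma_n\theta_n^2.$$
So $\lim\|x_n-z\|$ exists and $\sum\gamma_n\theta_n^2<\infty$. Let $x_{n_j}\rightharpoonup p$ and put $\varepsilon_j^2=1/j+\sum_{n\ge n_j}\gamma_n\theta_n^2$. Since $\sum\gamma_n=\infty$, there is a first index $m_j\ge n_j$ with $\theta_{m_j}\le\varepsilon_j$. Then $\sum_{n_j\le n<m_j}\gamma_n\theta_n\le\varepsilon_j$, so $x_{m_j}-x_{n_j}\to0$ and $p\in\Gamma$. Now apply Lemma 2.1(3). ∎

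The following lemma supplies the mappings on which rules will be tested.

**Lemma 2.3** Let $D\subset E$, and let $a:D\to E^*\setminus\{0\}$ take finitely many values on each bounded set. Suppose that $\langle y,a(y)\rangle\ge\kappa\|a(y)\|^2$ for all $y\in D$. Define $T$ by
$$y-Ty=J^{-1}a(y)\quad(y\in D),\qquad y-Ty=y/\kappa\quad(y\notin D).$$
Then $T$ is demiclosed and $k$-demimetric, and $F(T)=\{0\}$.

**Proof.** We have $0\notin D$, so $F(T)=\{0\}$. Inequality (1) holds on $D$ by assumption, and off $D$ with equality. If $\{y_n\}$ is bounded and $y_n-Ty_n\to0$, then $y_n\notin D$ for large $n$, and hence $y_n\to0$. ∎

A mapping $T$ sees the current point but not the index $n$. We therefore need to steer an iteration using its position alone.

**Lemma 2.4** Let $w_1,\dots,w_m\in E$, $c_j>0$ and $d=\sum_jc_jw_j$. There are $M\ge0$ and a function $\iota:E\to\{1,\dots,m\}$ such that every term of the sequence
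$$\zeta_1=0,\qquad\zeta_{n+1}=(1-\alpha_n)(\zeta_n+\gamma_nw_{\iota(\zeta_n)})$$
lies within distance $M$ of the set $\{sd:s\ge0\}$.

**Proof.** Among the representations $d=\sum_{j\in S}c_jw_j$ with $S\neq\emptyset$ and positive coefficients, choose one with $|S|$ minimal. For $\xi\in\mathbb R^S$ put $\Lambda\xi=\sum_{j\in S}\xi_jc_jw_j$.

Suppose $\Lambda\eta=0$ for a nonconstant $\eta$. After scaling we may assume $\max\eta_j=1$. Then $d=\sum(1-\eta_j)c_jw_j$ has a smaller nonempty support, which is impossible. So $\ker\Lambda$ contains only constant vectors.

We may therefore define $\iota(\Lambda\xi)$ as the least $j\in S$ for which $\xi_j$ is minimal. Elsewhere define $\iota$ arbitrarily. Then $\zeta_n=\Lambda\xi^n$, where $\xi^1=0$. Each step raises a smallest coordinate of $\xi^n$ by at most $\omega=\max_j1/c_j$ and then multiplies the vector by $1-\alpha_n$. By induction, $\xi^n\ge0$ and $\max_j\xi_j^n-\min_j\xi^n_j\le\omega$. Thus
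$$\|\zeta_n-(\min_j\xi_j^n)\,d\|\le\omega\sum_{j\in S}c_j\|w_j\|.\qquad∎$$

The last lemma turns a sign condition into linearity. In the language of [13], the condition makes the matrices $(a_i\cdot v_j)$ strictly semimonotone.

**Lemma 2.5** Let $N\ge3$, and let $\mathcal G\subset(\mathbb R^N\setminus\{0\})\times\mathbb R^N$ be a relation in which every $a\ne0$ occurs as a first coordinate. Assume:

(P) If $(a_j,v_j)\in\mathcal G$ and $c_j>0$ for $j=1,\dots,m$, and some $x$ satisfies $x\cdot a_j>0$ for all $j$, then $\big(\sum_jc_jv_j\big)\cdot a_i>0$ for some $i$.

Then there is an invertible matrix $R$ such that $v$ is a positive multiple of $Ra$ for every $(a,v)\in\mathcal G$.

**Proof.** For $x\ne0$ let $K_x$ be the set of nonempty finite sums $\sum c_jv_j$ with $c_j>0$, $(a_j,v_j)\in\mathcal G$ and $x\cdot a_j>0$. This set is closed under addition and under multiplication by positive numbers. By (P), $0\notin K_x$.

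*Step 1. For each $v\neq0$ there is a unit vector $A(v)$ such that $x\cdot A(v)>0$ implies $v\in K_x$.*

Let $0<\varepsilon<1$. Choose finitely many pairs $(a_j,v_j)\in\mathcal G$ with $|a_j|=1$ such that the open $\varepsilon$-balls about the $a_j$ cover the unit sphere. On the sphere put
$$d(a)=\sum_j\max\{\varepsilon-|a-a_j|,0\}\,v_j.$$
Every index with a positive coefficient satisfies $a\cdot a_j>0$. By (P), one of these indices also satisfies $d(a)\cdot a_j>0$. So $d(a)$ is never of the form $-sa$ with $s\ge0$.

Hence $d/|d|$ is homotopic to the identity of the sphere, and it is therefore onto. Choose $a_\varepsilon$ such that $v$ is a positive multiple of $d(a_\varepsilon)$. Then $v\in K_x$ whenever $x\cdot a_\varepsilon>\varepsilon|x|$. Let $A(v)$ be a cluster point of $a_\varepsilon$ as $\varepsilon\to0$.

*Step 2. The mapping $A$ has the following properties.*

(i) $A(tv)=\operatorname{sign}(t)A(v)$ for $t\ne0$.

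(ii) If $(a,v)\in\mathcal G$, then $v\ne0$ and $A(v)=a/|a|$.

(iii) Suppose $A(v_1),\dots,A(v_m)$ are linearly independent and the real numbers $t_j$ are not all zero. Then $v=\sum t_jv_j\ne0$ and $A(v)\in\operatorname{cone}\{t_jA(v_j)\}$.

Two unit vectors that are not opposite both have positive product with their sum. So if $A(-sv)\ne-A(v)$ for some $s>0$, then some $K_x$ contains both $v$ and $-sv$, and hence contains $0$. This proves (i) for $t<0$. Applying it twice gives the case $t>0$.

In (ii), $v\in K_a$, so $v\ne0$. If $a/|a|\ne-A(-v)$, then some $K_x$ contains both $v$ and $-v$. This proves (ii).

In (iii), by (i) we may discard the zero terms and assume that all $t_j=1$. Choose $x_0$ with $x_0\cdot A(v_j)>0$ for all $j$. Then $v\in K_{x_0}$, so $v\ne0$. If $A(v)$ were outside the cone, Farkas' lemma would give $x$ with $x\cdot A(v_j)\ge0$ for all $j$ and $x\cdot A(v)<0$. Adding a small positive multiple of $x_0$ makes all these inequalities strict. Then $v,-v\in K_x$, a contradiction.

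*Step 3. Construction of $R$.*

Let $e_1,\dots,e_N$ be the standard basis and $\mathbf 1=\sum e_i$. Choose $(e_i,v_i)\in\mathcal G$ and $(\mathbf1,v_0)\in\mathcal G$. By (ii) and (iii), $v_1,\dots,v_N$ form a basis, and $v_0=\sum t_iv_i$ with all $t_i>0$. Define $Re_i=t_iv_i$.

Call $z\ne0$ *good* if $A(Rz)=z/|z|$. The vectors $e_i$ and $\mathbf 1$ are good, and so are nonzero multiples of good vectors. For linearly independent good vectors $z_j$, property (iii) gives
$$z=\sum t_jz_j\ne0\quad\Longrightarrow\quad A(Rz)\in\operatorname{cone}\{t_jz_j\}.\tag{5}$$
Suppose two subspaces spanned by good vectors meet in a line $\mathbb Rz$. By (5), $A(Rz)$ lies on that line. The cone in (5) does not contain $-z$, so $z$ is good.

We now use the classical Möbius net. Let $G=\{z\in\mathbb R^{N-1}:(z,1)\text{ is good}\}$. It contains $0$. It also contains the standard basis of $\mathbb R^{N-1}$, because $e_i+e_N$ spans
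$$\operatorname{span}\{e_i,e_N\}\cap\operatorname{span}\{\mathbf1,e_j:j\ne i,N\}.$$
For distinct $z,z'\in G$ the vector $(z-z',0)$ is good, as one sees by intersecting $\operatorname{span}\{(z,1),(z',1)\}$ with $\operatorname{span}\{e_1,\dots,e_{N-1}\}$.

Let $z,z',z''\in G$ be noncollinear. Intersecting two sides of the parallelogram they determine gives $z'+z''-z\in G$. Intersecting its diagonals gives $(z'+z'')/2\in G$. Applying the parallelogram rule to $z'',z',z'+z''-z$ gives $2z'-z\in G$.

Since $N\ge3$, the set $G$ lies on no line. It is therefore closed under midpoints and point reflections. So $\overline G$ is an affine subspace, and it must be $\mathbb R^{N-1}$. Thus good vectors are dense in $\mathbb R^N$.

By density, every $z\ne0$ is a positive combination of $N$ linearly independent good vectors arbitrarily close to $z$. By (5), $z$ is good. Finally, if $(a,v)\in\mathcal G$ and $v=Rz$, then $z/|z|=A(v)=a/|a|$. ∎

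## 3. Main Results

In this section and the next we assume that:

1) $E$ is smooth, strictly convex and reflexive, and $k<1$ is fixed;

2) $\{\alpha_n\}$ and $\{\gamma_n\}$ are fixed and satisfy (4);

3) $L$ is a linear subspace of $E$ with $\dim L\ge3$, and $L^\perp\subset E^*$ is its annihilator.

For data in $L$, the iterates (3) stay in $\overline L$. By (1), a nonzero residual $r$ with $Jr\in L^\perp$ never occurs, so the value of $\Psi$ at such an $r$ is irrelevant.

**Theorem 3.1** For a rule $\Psi$ on $L$, the following are equivalent.

(a) There is a function $\mu:E\to(0,\infty)$ such that $\mu\Psi$ is convergent on $L$.

(b) There are a Hilbert space $H$, an injective bounded linear operator $B:H\to E$ and a function $\lambda:E\to(0,\infty)$ such that $L\subset B(H)\subset\overline L$ and
$$\Psi(r)=\lambda(r)BB^*Jr\qquad\text{whenever }Jr\notin L^\perp.\tag{6}$$

**Proof.** Assume (b), and take $\mu=\tau/\lambda$ with $0<\tau<(1-k)/\|B\|^2$. Write $u=Bw$ and $y_1=Bx_1$. By induction, $y_n=Bx_n$, where $\{x_n\}$ is the sequence of Lemma 2.2 for the single mapping $T$. This proves (a).

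Assume (a). Replacing $\Psi$ by $\mu\Psi$, we may suppose that $\Psi$ is convergent on $L$. Put $\Phi=\Psi\circ J^{-1}$.

*Step 1. Let $a_1,\dots,a_m\in E^*$ all be positive at some $x\in L$, and let $d=\sum c_j\Phi(a_j)$ with $c_j>0$. Then $\langle d,a_i\rangle>0$ for some $i$.*

Suppose $\langle d,a_i\rangle\le0$ for all $i$. Take $M$, $\iota$ and $\zeta_n$ from Lemma 2.4 with $w_j=\Phi(a_j)$. Let $u=y_1=tx$, with $t$ so large that
$$t\langle x,a_i\rangle-M\|a_i\|\ge\kappa\|a_i\|^2\quad\text{for all }i.$$
Apply Lemma 2.3 with
$$D=\{y:\langle y,a_i\rangle\ge\kappa\|a_i\|^2\text{ for all }i\},\qquad a(y)=a_{\iota(u-y)}.$$
By the choice of $t$, every point $u-\zeta_n$ lies in $D$. Induction in (3) then gives $y_n=u-\zeta_n$. But $D$ is weakly closed and does not contain the only fixed point $0$. This contradicts convergence.

*Step 2. There is a linear operator $R:E^*\to\overline L$ with kernel $L^\perp$ such that, for $a\notin L^\perp$, we have $\langle Ra,a\rangle>0$ and $\Phi(a)$ is a positive multiple of $Ra$.*

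Let $V=E^*/L^\perp$, and write $\bar a$ for the class of $a$. Fix $\bar a_0\ne0$. Consider finite-dimensional subspaces $W\ni\bar a_0$ of $V$ with $\dim W\ge3$. Since $L$ separates the points of $V$, every linear functional on $W$ comes from an element of $L$.

By Step 1, the relation
$$\{(\bar a,\Phi(a)|_W):\ a\in E^*,\ 0\ne\bar a\in W\},$$
written in dual bases, satisfies (P). Lemma 2.5 gives a bilinear form $\beta_W$ on $W$ such that $\Phi(a)|_W$ is a positive multiple of $\beta_W(\bar a,\cdot)$. Step 1 with $m=1$ shows that $\beta_W(\bar a,\bar a)>0$. Normalize by $\beta_W(\bar a_0,\bar a_0)=1$.

Two linear isomorphisms that send each vector to proportional vectors are proportional. Hence $\beta_{W'}$ extends $\beta_W$ whenever $W\subset W'$. We obtain a bilinear form $\beta$ on $E^*$, depending only on classes, such that
$$\langle\Phi(a),b\rangle=\lambda_a\beta(a,b),\qquad\lambda_a=\frac{\langle\Phi(a),a\rangle}{\beta(a,a)}>0,$$
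for $a\notin L^\perp$ and $b\in E^*$. Put $Ra=\Phi(a)/\lambda_a$ for $a\notin L^\perp$, and $Ra=0$ otherwise. Then $\langle Ra,b\rangle=\beta(a,b)$ for all $a,b$, so $R$ is linear.

*Step 3. The form $\beta$ is symmetric.*

We show that asymmetry produces an outward spiral, a phenomenon also familiar from approachability theory [14]. Suppose $\beta$ is not symmetric. Then it is not symmetric on some two-dimensional subspace $W\subset E^*$ with $W\cap L^\perp=\{0\}$.

Give $W$ the inner product $(a|b)=\frac12(\beta(a,b)+\beta(b,a))$, with norm $|\cdot|$. Define $\pi:E\to W$ by $(\pi y|b)=\langle y,b\rangle$ for $b\in W$. Then $\pi(L)=W$. For $a\in W$ we have $\pi Ra=a+Ka$, where $K$ is skew and nonzero, hence invertible.

For a unit vector $z\in W$ and $0<\varepsilon<|Kz|^2$, the vector $a=\varepsilon z+Kz$ satisfies
$$(z|a)=\varepsilon>0,\qquad(z|\pi Ra)=\varepsilon-|Kz|^2<0.$$
By compactness of the unit circle, there are $c>0$ and nonzero $b_1,\dots,b_m\in W$ such that each unit vector $z$ has an index $j=j(z)$ with
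$$(z|b_j)\ge c,\qquad(z|\pi\Phi(b_j))\le-c.$$
Put $\rho=\kappa\max_j\|b_j\|^2/c$. Apply Lemma 2.3 with $D=\{y:|\pi y|\ge\rho\}$ and $a(y)=b_{j(\pi y/|\pi y|)}$, and take $u=0$. Whenever $y_n\in D$, pairing $\pi y_{n+1}$ with $\pi y_n/|\pi y_n|$ gives
$$|\pi y_{n+1}|\ge(1-\alpha_n)(|\pi y_n|+c\gamma_n).$$
By (4), there is $n_0$ such that $(1-\alpha_n)(\rho+c\gamma_n)\ge\rho$ for $n\ge n_0$. Choose $y_1\in L$ with $|\pi y_1|\prod_{n<n_0}(1-\alpha_n)\ge\rho$. Then $y_n\in D$ for all $n$, so $\{y_n\}$ does not converge weakly to $0$. This is a contradiction.

*Step 4. Construction of $H$ and $B$.*

A symmetric operator defined on all of $E^*$ has a closed graph, so $R$ is bounded. We use the standard factorization of positive operators. Let $H$ be the completion of $V$ for the inner product $\beta$. The canonical mapping $Q:E^*\to H$ is bounded, and it has dense range and kernel $L^\perp$.

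Put $B=Q^*:H\to E^{**}=E$. Then $B$ is injective, $B^*=Q$ and $BB^*=R$. Since $\ker B^*=L^\perp$, we have $\overline{B(H)}=\overline L$. This proves (6).

It remains to show that $L\subset B(H)$. If some $u\in L$ were outside $B(H)$, then Theorem 3.2 with $q=0$ would contradict convergence. The proof of Theorem 3.2, given next, does not use the present theorem. ∎

**Theorem 3.2** Let $B:H\to E$ be a nonzero bounded linear operator on a Hilbert space. Suppose that $\Psi(r)$ is a positive multiple of $BB^*Jr$ whenever $B^*Jr\ne0$. Let $u,q\in E$ with $u-q\notin B(H)$. Then there is a demiclosed $k$-demimetric mapping $T$, Lipschitz on bounded sets and with $F(T)=\{q\}$, for which the sequence (3) with $y_1=u$ satisfies $\|y_n\|\to\infty$.

**Proof.** By translation we may assume $q=0$. Since $u\notin B(H)$,
$$\sup\{\langle u,c\rangle:c\in E^*,\ \|B^*c\|\le1\}=\infty.$$
Indeed, otherwise $B^*c\mapsto\langle u,c\rangle$ would be a well-defined bounded functional, and the Riesz theorem would give $u\in B(H)$.

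Fix $b\in E^*$ such that $g=B^*b$ has norm one. For $m=0,1,2,\dots$ choose $c_m$ with $\|B^*c_m\|\le\frac12$ such that $p_m=b-c_m$ satisfies $-\langle u,p_m\rangle\ge5(m+1)+1$. Then
$$(B^*p_m|g)\ge\tfrac12,\qquad\|B^*p_m\|\le\tfrac32.$$
So $B^*p_m$ lies in the convex cone $\mathcal C=\{h\in H:\|h\|\le3(h|g)\}$.

Put $a_m=-p_m/(2\kappa\|p_m\|^2)$ and $D=u+B(\mathcal C)$. For $y=u+Bh\in D$, let $m$ be the integer part of $\langle y-u,b\rangle=(h|g)$, and set $a(y)=a_m$. Then
$$-\langle y,p_m\rangle\ge5(m+1)+1-\tfrac92(m+1)\ge1,$$
so $\langle y,a(y)\rangle\ge2\kappa\|a(y)\|^2$. Lemma 2.3 now gives a mapping $T_0$.

On $D$, the correction $-\Psi(y-T_0y)$ is a positive multiple of $BB^*p_m$. The iterates for $T_0$ therefore stay in $D$. Moreover, the numbers $s_n=\langle y_n-u,b\rangle\ge0$ satisfy
$$s_{n+1}\ge(1-\alpha_n)(s_n+\gamma_n\nu_{\lfloor s_n\rfloor})$$
with constants $\nu_m>0$.

Fix an integer $M$ and put $\nu=\min_{m\le M}\nu_m$. By (4), for all large $n$:

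- $s_n<M+1$ implies $s_{n+1}\ge s_n+\nu\gamma_n/2$;
- $s_n\ge M+1$ implies $s_{n+1}\ge M$.

Since $\sum\gamma_n=\infty$, we eventually have $s_n\ge M$. Thus $s_n\to\infty$, and so $\|y_n\|\to\infty$.

Finally we modify $T_0$ without changing this orbit. Each bounded set contains only finitely many orbit points. Around the distinct orbit points $z$, choose disjoint closed balls of radii $\rho_z\le1$ on which $\langle y,a(z)\rangle\ge\kappa\|a(z)\|^2$. Put $r_z=J^{-1}a(z)$ and $\chi_z(y)=\max\{1-\|y-z\|/\rho_z,0\}$, and define
$$y-Ty=y/\kappa+\sum_z\chi_z(y)(r_z-y/\kappa).$$
Then $T$ is Lipschitz on bounded sets and agrees with $T_0$ on the orbit.

Let $y$ lie in the ball about $z$. The convex function $s\mapsto\frac12\|r_z+s(y/\kappa-r_z)\|^2$ has nonnegative derivative at $0$, and hence on $[0,1]$. For $r=y-Ty$ this gives $\langle y/\kappa-r,Jr\rangle\ge0$, which is (1), and also $\|r\|\ge\|r_z\|$. The equality $F(T)=\{0\}$ and demiclosedness follow as in Lemma 2.3. ∎

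**Corollary 3.3** A convergent rule on $L$ exists if and only if $L$ is contained in the range of a bounded linear operator from a Hilbert space into $E$. In particular, a convergent rule on $E$ exists if and only if $E$ is isomorphic to a Hilbert space.

**Proof.** Necessity follows from Theorem 3.1. Conversely, let $L\subset B(H)$. Restrict $B$ to the orthogonal complement of $\ker B$ in $B^{-1}(\overline L)$. Then (b) holds with $\Psi=BB^*J$. The last assertion follows from the open mapping theorem. ∎

The corollary has an exact quantitative form. Let $\alpha_n\equiv0$, and define the *overshoot* of a convergent rule on $E$ by
$$\Omega(\Psi)=\sup\frac{\|y_n-q\|}{\|y_1-q\|}.$$
The supremum is taken over all demiclosed $k$-demimetric $T$, all $q\in F(T)$, all $y_1\ne q$ and all $n$.

**Theorem 3.4** Let $\alpha_n\equiv0$ and $\dim E\ge3$. If $\Psi$ is convergent on $E$ and $B$ is as in (6), then $\Omega(\Psi)\ge\|B\|\|B^{-1}\|$. Equality holds for $\Psi=\tau BB^*J$ with $0<\tau<(1-k)/\|B\|^2$. Consequently, $\inf_\Psi\Omega(\Psi)$ is the Banach–Mazur distance from $E$ to Hilbert space.

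**Proof.** Here $B$ and $B^*$ are isomorphisms. For $\Psi=\tau BB^*J$, the last assertion of Lemma 2.2 gives $\Omega(\Psi)\le\|B\|\|B^{-1}\|$.

For the lower bound it suffices to show that $\Omega(\Psi)\ge\|Bh'\|/\|Bh\|$ for all unit vectors $h,h'\in H$. This is clear if $h'=\pm h$. Otherwise, after changing the sign of $h'$ if necessary, the two vectors make an angle $\theta\in(0,\pi/2]$.

Fix $m\ge2$. Divide the circular arc from $h$ to $h'$ into equal parts by points $h=h_0,h_1,\dots,h_m=h'$. Let $g_j$ be the forward unit tangent at $h_j$, and define $a_j$ by $B^*a_j=-g_j$.

We construct points $y_n=Bx_n$ in $m$ stages, starting from $x_1=th$ with $t$ large. In stage $j$ we prescribe the residual $J^{-1}a_j$ for as long as
$$\langle y_n,a_j\rangle=-(x_n|g_j)\ge\kappa\|a_j\|^2.$$
Each such step adds $\gamma_n\lambda_jg_j$ to $x_n$, where $\lambda_j>0$ is a constant. Since $\sum\gamma_n=\infty$, each stage is finite.

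Below, $O(1)$ denotes a term bounded independently of $t$. Suppose stage $j$ starts at $t\cos^{j-1}(\theta/m)h_{j-1}+O(1)$. Since $-(h_{j-1}|g_j)=\sin(\theta/m)>0$, the stage is nonempty for large $t$. It leaves $(x_n|h_j)$ unchanged and ends with $(x_n|g_j)=O(1)$. It therefore ends at $t\cos^j(\theta/m)h_j+O(1)$.

The points constructed are distinct, because $(g_j|g_1)>0$ for all $j$. By Lemma 2.3, applied to the finite set of points at which a residual was prescribed, they form the beginning of an orbit for a mapping with $F(T)=\{0\}$. Letting $t\to\infty$ gives
$$\Omega(\Psi)\ge\cos^m(\theta/m)\,\frac{\|Bh'\|}{\|Bh\|}.$$
Now let $m\to\infty$. ∎

**Remark 3.5** These results compare with earlier work as follows.

- The paper [1] proves that the form $\tau BB^*J$ and a fixed point in $B(H)$ are sufficient. Theorems 3.1 and 3.2 show that both are necessary, up to the length of each step.
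- Unlike the characterizations in [7] [8], Corollary 3.3 covers all rules at once and is invariant under admissible renormings of $E$.
- There is no conflict with the Bregman method of [10] or the shrinking projection method of [2]. Their corrections also depend on the current position or on earlier iterates, so they are not of the form (3).

## 4. An Extension of Our Main Results

In (2), the residuals of the $T_i$ are averaged after $J$ has been applied. We show that this is also forced.

Let $\mathcal I$ be a nonempty finite or countable index set. Let $\Theta:E^{\mathcal I}\to\overline L$ be any mapping with $\Theta(0)=0$, and consider
$$y_{n+1}=\alpha_nu+(1-\alpha_n)\Big(y_n-\gamma_n\Theta\big((y_n-T_iy_n)_{i\in\mathcal I}\big)\Big).\tag{7}$$
Call $\Theta$ *convergent on $L$* if (7) converges weakly to a common fixed point for all $u,y_1\in L$ and all families of demiclosed $k$-demimetric mappings with a common fixed point in $L$.

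Taking all $T_i$ equal shows that $\Psi(r)=\Theta(r,r,\dots)$ is then a convergent rule. By Theorem 3.1 and Lemma 2.2, a convergent $\Theta$ therefore exists under exactly the condition of Corollary 3.3.

**Theorem 4.1** Let $\Theta$ be convergent on $L$, and let $B$ be given by Theorem 3.1 for $\Psi(r)=\Theta(r,r,\dots)$. Let $(r_i)$ be a bounded family of nonzero vectors, and suppose some $x_0\in L$ satisfies $\langle x_0,Jr_i\rangle\ge\|r_i\|$ for all $i$. Then
$$\Theta((r_i))\in\overline{\operatorname{cone}}\{BB^*Jr_i:i\in\mathcal I\}.$$
In particular, if $\mathcal I$ is finite, then for every family of nonzero residuals that can occur in (7),
$$\Theta((r_i))=BB^*\sum_i\lambda_iJr_i\qquad\text{for some }\lambda_i\ge0.$$

**Proof.** Put $R=BB^*$, $a_i=Jr_i$ and $v=\Theta((r_i))$. Recall that $R(E^*)$ is dense in $\overline L$.

Suppose $v$ is outside the closed cone. Then some $g\in E^*$ satisfies $\langle v,g\rangle<0$ and $\langle Rg,a_i\rangle=\langle Ra_i,g\rangle\ge0$ for all $i$. Choose $g_0$ with $\|Rg_0-x_0\|\le\frac12$, and add a small positive multiple of $g_0$ to $g$. We obtain $\delta>0$ such that
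$$\langle v,g\rangle<0,\qquad\langle Rg,a_i\rangle\ge\delta\|a_i\|\quad\text{for all }i.$$
Choose $\varepsilon>0$ such that $v'=v+\varepsilon Rg$ satisfies $\langle v',g\rangle<0$. Then choose $0<\eta\le\varepsilon\delta$ with $\eta\|g\|<-\langle v',g\rangle$.

Consider the continuous convex function
$$f(b)=\tfrac12\langle Rb,b\rangle+\langle v',b\rangle+\eta\|b\|,\qquad b\in E^*.$$
If $\|v'-Rb_1\|\le\eta/2$, then $f(b)\ge\frac\eta2\|b\|-\frac12\langle Rb_1,b_1\rangle$. So $f$ is coercive and has a minimizer $b$. The optimality condition gives
$$\|Rb+v'\|\le\eta,\qquad\langle Rb+v',b\rangle\le0.$$
Hence $\langle Rg,b\rangle=\langle Rb,g\rangle\ge-\langle v',g\rangle-\eta\|g\|>0$. It follows that
$$d=v+Rb=(Rb+v')-\varepsilon Rg$$
satisfies $\langle d,a\rangle\le0$ for every $a$ in $\mathcal A=\{a_i:i\in\mathcal I\}\cup\{b\}$. Approximating $Rg$ from $L$ and scaling, we also find $x\in L$ with $\langle x,a\rangle\ge\|a\|$ for all $a\in\mathcal A$.

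Apply Lemma 2.4 to $d$, with $w_1=v$ and $w_2=\Psi(J^{-1}b)$, which is a positive multiple of $Rb$. Put
$$u=y_1=\big(M+\kappa\sup_{a\in\mathcal A}\|a\|\big)x,\qquad D=\{y:\langle y,a\rangle\ge\kappa\|a\|^2\text{ for all }a\in\mathcal A\}.$$
Define $T_i$ by Lemma 2.3, with $a(y)=a_i$ if $\iota(u-y)=1$ and $a(y)=b$ otherwise. As in Step 1 of Theorem 3.1, we get $y_n=u-\zeta_n\in D$ for all $n$. This contradicts weak convergence to $0$.

Now let $\mathcal I$ be finite. If nonzero residuals $r_i$ occur at $y_n$, and $q\in L$ is a common fixed point, then (1) makes all $Jr_i$ positive at $y_n-q\in\overline L$. Approximation and scaling give $x_0$. A finitely generated cone is closed, so the last assertion follows. ∎

## 5. Numerical Examples

**Example 5.1** Let $E=\ell_p$ and $L=\ell_s$, where $1<p<\infty$ and $1\le s\le p$. We show that a convergent rule on $L$ exists if and only if $s\le2\le p$.

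If $s\le2\le p$, take for $B$ the inclusion $\ell_2\to\ell_p$. Conversely, let $B$ be as in Theorem 3.1. By the closed graph theorem, $B^{-1}:\ell_s\to H$ is bounded, say by $c$. The vectors $h_i=B^{-1}e_i$ satisfy $\|B\|^{-1}\le\|h_i\|\le c$. Averaging $\|\sum_{i\le N}\pm h_i\|^2$ over all signs gives
$$\|B\|^{-2}N^{2/p}\le\sum_{i\le N}\|h_i\|^2\le c^2N^{2/s}.$$
The middle term is of order $N$, so $s\le2\le p$.

In particular, no rule is convergent on all of $\ell_p$ when $p\ne2$. In $\ell_p^N$ with $N\ge3$, convergent rules do exist. By Theorem 3.4 and the known value of the Banach–Mazur distance [15], their optimal overshoot in the Mann case is exactly $N^{|1/2-1/p|}$.

**Example 5.2** Let $E=\ell_4^3$, let $B:\ell_2^3\to\ell_4^3$ be the identity, and take $\alpha_n=0$ and $\gamma_n=1$. Let $v_i$ and $f_i$, $i=1,2,3$, be the cyclic shifts of $(3,-2,-2)$ and $(27,-8,-8)$, respectively. Then $Jv_i=f_i/\sqrt{113}$, and
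$$T_iy=y-\tfrac1{113}\langle y,f_i\rangle v_i$$
is the metric projection onto $\ker f_i$. These mappings are $(-1)$-demimetric, and $0$ is their only common fixed point. Starting from $y_1=(1,1,1)$, we compare two choices of $\Theta$ that agree on the diagonal:
$$\Theta=BB^*\tfrac13\sum_i Jr_i:\qquad y_{n+1}=\Big(1-\frac{121}{3\cdot113^{3/2}}\Big)y_n\approx0.9664\,y_n,$$
$$\Theta=BB^*J\Big(\tfrac13\sum_i r_i\Big):\qquad y_{n+1}=\Big(1+\frac{11}{339\sqrt3}\Big)y_n\approx1.0187\,y_n.$$
The first is the choice made in [1]. The second violates the conclusion of Theorem 4.1, and it diverges even for these linear mappings.

**Example 5.3** Theorem 3.1 fails in dimension two. Let $L=E=\ell_p^2$ with $p\ne2$, and take $\alpha_n=0$, $\gamma_n=1$ and $\Psi(r)=\kappa r$. Testing (6) at $(1,0)$, $(0,1)$ and $(1,1)$ would make $BB^*$ a scalar matrix. Testing at $(2,1)$ would then give $p=2$. So (b) fails.

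To prove convergence we use the antinorm, as in [16]. It is the strictly convex norm
$$\nu(y)=\max\{\det(y,z):\|z\|_p\le1\}=\|y\|_{p/(p-1)}.$$
Suppose $r\ne0$ and $\langle y-q,Jr\rangle\ge\kappa\|r\|^2$. Then $w=y-q-tr$ lies in $\ker Jr$ for some $t\ge\kappa$. The functional $\det(w,\cdot)$ is a multiple of $Jr$, so
$$\nu(w)=|\det(w,r)|/\|r\|\le\nu(w+sr)\quad\text{for all }s.$$
By strict convexity, $\nu(y-\kappa r-q)<\nu(y-q)$.

Thus $\nu(y_n-q)$ is nonincreasing for every $q\in F(T)$. Applying the strict inequality at a cluster point of $(y_n,y_n-Ty_n)$ shows that the residuals tend to $0$. Every cluster point of $\{y_n\}$ is therefore fixed, and monotonicity gives convergence.

## 6. Conclusion

In dimension at least three, every convergent iteration of the form (3) is, up to step lengths, the fixed point part of the scheme of [1] for some Hilbert space $H$ and some operator $B$. It can be relied on only when the starting data and a fixed point differ by elements of $B(H)$. For Mann type iterations on the whole space, the unavoidable overshoot is the Banach–Mazur distance to Hilbert space.

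We have not determined all admissible step lengths $\lambda(r)$. The test mappings in Theorems 3.1, 3.4 and 4.1 are in general discontinuous, as Definition 1.1 permits. We do not know whether convergence for continuous mappings alone already forces (6).
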